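# ON THE EXACT ORDER OF THE TWO-STEP NEWTON METHOD: A SHARP GAP ABOVE FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the two-step Newton method has worst-case R-order exactly four at a simple zero of a map of $\mathbb R^d$ with center-Lipschitz second derivative. This happens if and only if the $d$-fold iterate of the quadratic part of the Newton map does not vanish identically. Otherwise the order is at least $\lambda_d^2>4$, where $\lambda_d$ is the positive root of $\lambda^d=\lambda^{d-1}+\dots+\lambda+3$. A cubic system attains this bound in every dimension, whereas in $\ell^\infty$ there is no gap. For real-analytic systems in the plane we find all finite orders. None of them is a prime number.

**MSC 2020.** 65H10; 65J15; 37F80.

**Keywords.** Two-step Newton method, Newton's method, R-order, center-Lipschitz condition, nilpotent quadratic map, attraction rate.

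## 1. INTRODUCTION

Let $x^\star$ be a solution of

$$\mathcal F(x)=0, \tag{1.1}$$

where $\mathcal F$ maps an open subset $\mathcal D$ of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$. Write $N(x)=x-\mathcal F'(x)^{-1}\mathcal F(x)$ for the Newton map. The two-step Newton method (TSNM) is

$$y_n=N(x_n),\qquad x_{n+1}=N(y_n)\qquad(n\ge0). \tag{1.2}$$

Argyros and Khattri [1] study it as a method of order four, using majorizing sequences; see also [7]. For one equation, orders multiply under composition, so the order is exactly four when $\mathcal F''(x^\star)\neq0$. For systems, the second substep can annihilate the leading error left by the first. We therefore ask: *when is the order of (TSNM) really four, and what can it be otherwise?*

We use the following conditions (**C**). The operator $\mathcal F$ is twice continuously Fréchet-differentiable, $\mathcal F'(x^\star)^{-1}\in L(\mathcal Y,\mathcal X)$, and for some $L>0$, $M\ge 0$ and $0<r_0\le 1/(2L)$,

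$$\|\mathcal F'(x^\star)^{-1}\mathcal F''(x)\|\le L,\qquad \|\mathcal F'(x^\star)^{-1}[\mathcal F''(x)-\mathcal F''(x^\star)]\|\le M\|x-x^\star\|$$

on $\overline U(x^\star,r_0)\subseteq\mathcal D$. Set

$$Q(h)=\tfrac12\mathcal F'(x^\star)^{-1}\mathcal F''(x^\star)(h,h).$$

Powers of maps denote iterates. The *order* of (TSNM) is the worst-case R-order

$$\rho=\liminf_{n\to\infty}|\log E_n(r)|^{1/n},\qquad E_n(r)=\sup_{\|x_0-x^\star\|\le r}\|x_n-x^\star\|. \tag{1.3}$$

It does not depend on $r\in(0,r_0]$, since $N$ at least halves the error on this ball. It is the supremum of the numbers $q$ for which a bound $C\theta^{q^n}$, $\theta<1$, holds for the errors uniformly near $x^\star$. In $\mathbb R^d$ we call the order *typical* if $|\log\|x_n-x^\star\||^{1/n}\to\rho$ for Lebesgue almost every $x_0$ near $x^\star$. For the various notions of order see [3, 8].

Let $\lambda_m$ be the positive root of

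$$\lambda^m=\lambda^{m-1}+\dots+\lambda+3, \tag{1.4}$$

so that $\lambda_m>2$. The numbers $\lambda_m^2=9,\ 5.303,\ 4.539,\ 4.253,\dots$ decrease to $4$. Our main result (Theorems 7 and 9) is that, under (**C**) in $\mathbb R^d$,

$$Q^d\not\equiv0\ \Longrightarrow\ \rho=4,\qquad\qquad Q^d\equiv0\ \Longrightarrow\ \rho\ge\lambda_d^2, \tag{1.5}$$

and that $\lambda_d^2$ is attained. For real-analytic systems in $\mathbb R^2$, Theorem 10 lists all finite values of $\rho$. In particular, order five is impossible for such systems, although it occurs in $\mathbb R^3$.

The classical test for exactly quadratic convergence of Newton's method, given by Ortega and Rheinboldt [8, 10.2.2], requires $Q(h)\ne0$ for *every* $h\neq0$. It is only sufficient. The closest work that we know is in holomorphic dynamics. For a germ $f$ fixing $0$, let $c(f)$ be its order of vanishing, and let $c_\infty(f)=\lim c(f^k)^{1/k}$. Favre and Jonsson [5] proved that $c_\infty(f)$ is an algebraic integer of degree at most two for dominant germs of $\mathbb C^2$. Gignac and Ruggiero [6] found recurrences for $c(f^k)$ in that dimension, and Shibata [9] extended the integrality theorem to two-dimensional regular local rings.

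Those results do not give (1.5), even for analytic maps of the plane. They allow the rate $\sqrt5<\lambda_2$, which the germ $(\xi_2,\xi_1^5)$ has. Our proof of (1.5) is independent of them and works in every dimension with finite smoothness. Our classification in the plane does use [5].

In §2 we prove (1.5). The attainable orders are studied in §3, and §4 contains examples.

## 2. LOCAL CONVERGENCE ANALYSIS FOR (TSNM)

By affine invariance we take $x^\star=0$ and $\mathcal F'(0)=I$. Constants $C,C_1,\dots$ do not depend on the iteration index. We start from a standard expansion.

**LEMMA 1.** *Assume (**C**) and put $K=L^2+M/3$. For $\|x\|\le r_0$,*

$$\|N(x)\|\le L\|x\|^2\le\tfrac12\|x\|,\qquad \|N(x)-Q(x)\|\le K\|x\|^3. \tag{2.1}$$

*Proof.* We have $\|\mathcal F'(x)-I\|\le L\|x\|\le\frac12$ and

$$\mathcal F'(x)N(x)=\int_0^1\theta\,\mathcal F''(\theta x)(x,x)\,d\theta .$$

The integral has norm at most $\frac L2\|x\|^2$, which gives the first estimate. It differs from $Q(x)$ by at most $\frac M3\|x\|^3$. Finally, $\|(\mathcal F'(x)-I)N(x)\|\le L^2\|x\|^3$. □

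When $Q$ is nilpotent, the errors satisfy an inequality of the kind familiar from methods with memory.

**LEMMA 2.** *Assume (**C**) and $Q^m\equiv0$. Let $\|x\|\le r_0$ and $e_k=\|N^k(x)\|$. Then*

$$e_{k+m}\le K_m\,e_k^3\,e_{k+1}\cdots e_{k+m-1},\qquad K_m=\tfrac32K\left(\tfrac32L\right)^{m-1}. \tag{2.2}$$

*Proof.* It is enough to treat $k=0$. Put $z_j=N^j(x)$, $\delta_j=z_j-Q^j(x)$ and $\mu_j=\min\{e_j,\|\delta_j\|\}$. We claim that

$$\mu_{j+1}\le\tfrac32Le_j\mu_j+Ke_j^3. \tag{2.3}$$

If $\mu_j=e_j$, then $\mu_{j+1}\le e_{j+1}\le Le_j\mu_j$. Otherwise $\|\delta_j\|=\mu_j\le e_j$, and (2.3) follows from (2.1) and

$$\delta_{j+1}=[N(z_j)-Q(z_j)]+\tfrac12\mathcal F''(0)(\delta_j,\,2z_j-\delta_j).$$

Now $\mu_0=0$, and $\mu_m=e_m$ because $Q^m(x)=0$. Hence

$$e_m\le\sum_{j=0}^{m-1}\beta_j,\qquad \beta_j=Ke_j^3\prod_{i=j+1}^{m-1}\left(\tfrac32Le_i\right).$$

Since $e_{j+1}^2\le L^2e_j^4\le\frac12Le_j^3$, we have $\beta_{j+1}\le\beta_j/3$. Thus $e_m\le\frac32\beta_0$, which is (2.2). □

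**THEOREM 3.** *Assume (**C**) in Banach spaces, and let $Q^m\equiv0$. Define*

$$q_k=2^k\quad(0\le k<m),\qquad q_{k+m}=q_{k+m-1}+\dots+q_{k+1}+3q_k,$$

*and $\gamma=\max\{L,K_m^{1/(m+1)}\}$. If $\|x_0\|\le r_0$ and $\theta=\gamma\|x_0\|<1$, then*

$$\gamma\|x_n\|\le\theta^{q_{2n}},\qquad \gamma\|y_n\|\le\theta^{q_{2n+1}}. \tag{2.4}$$

*In particular, $\rho\ge\lambda_m^2$.*

*Proof.* The bound $\gamma e_k\le\theta^{q_k}$ follows from (2.1) for $k<m$, and then by induction from (2.2). By (1.4) and induction, $q_k\ge(2/\lambda_m)^{m-1}\lambda_m^k$. □

For the other half of (1.5) we need lower bounds on the error. These must survive the cubic remainder in (2.1), although the iterates may come very close to the zeros of $Q$. We use the max-norm on $\mathbb R^d$ and $\mathbb C^d$, and write $\Delta_r=\{z\in\mathbb C^d:\|z\|\le r\}$. The next lemma is a standard potential-theoretic estimate.

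**LEMMA 4.** *Let $\lambda>1$. For $k\ge k_0\geq1$, let $G_k$ be holomorphic maps near $\Delta_{3r}$ with $\|G_k\|\le1$ on $\Delta_{3r}$ and $\max_{\Delta_r}\|G_k\|\ge\exp(-C\lambda^k)$. Then for almost every $x\in[-r,r]^d$ there is $C_x$ such that*

$$\|G_k(x)\|\ge\exp(-C_xk^2\lambda^k)\qquad(k\ge k_0).$$

*Proof.* Let $u\le0$ be subharmonic near the disc $|\zeta|\le3r$, and let $\Gamma=\{2re^{i\theta}:\pi/4\le\theta\le3\pi/4\}$. Poisson's inequality on the circle of radius $2r$ gives $u(\zeta)\le c_1\int_\Gamma u$ for $|\zeta|\le r$. The Poisson kernel of the upper half-disc of radius $3r$ is bounded below on $\Gamma\times[-r,r]$, so $u(w)\le c_2\int_{-r}^ru$ for $w\in\Gamma$. Thus $u(\zeta)\le c\int_{-r}^ru$ for $|\zeta|\le r$, with $c>0$ independent of $u$.

Apply this in each variable to $u_k=\log\|G_k\|$. We obtain $\int_{[-r,r]^d}|u_k|\le C_1\lambda^k$. Therefore $\sum_k k^{-2}\lambda^{-k}|u_k|$ is integrable, and so finite almost everywhere. □

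Taking $G_k=N^k$ gives a criterion that we shall use repeatedly.

(**T**) *Let $\mathcal F$ be real-analytic and $\rho\ge\lambda^2>1$. Suppose that $\max_{\Delta_r}\|N^k\|\ge\exp(-C\lambda^k)$ for a sufficiently small $r$ and all large $k$. Then $\rho=\lambda^2$, and the order is typical.*

Let $V_k$ be the Zariski closure of $Q^k(\mathbb C^d)$. These varieties are irreducible and decreasing, and $V_{k+1}$ is the closure of $Q(V_k)$. A strict inclusion lowers the dimension, and an equality persists. Hence $V_k=V:=V_d$ for all $k\ge d$. In particular, $Q$ is nilpotent if and only if $Q^d\equiv0$.

**LEMMA 5.** *Let $g$ be a polynomial that does not vanish identically on $V$, and let $r>0$. Then $\max_{\Delta_r}|g\circ Q^k|\ge\exp(-C2^k)$ for $k\ge d$.*

*Proof.* Some homogeneous component $g_s$ of $g$, of degree $s$, does not vanish identically on $V$. Put $M_k=\max_{\Delta_1}|g_s\circ Q^k|$, so that $M_d>0$. By Cauchy's inequality,

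$$\max_{\Delta_r}|g\circ Q^k|\ge r^{s2^k}M_k .$$

By Chevalley's theorem, $Q^{d+1}(\mathbb C^d)$ contains a nonempty Zariski open subset of $V$. So the closed sets

$$\Omega_j=\{z:Q^d(z)\in Q^{d+1}(\Delta_j)\},\qquad j=1,2,\dots,$$

cover a nonempty open subset of $\mathbb C^d$. By Baire's theorem, some $\Omega_j$ contains a polydisc $a+\Delta_\delta$. For $k\ge d$ we then have $Q^k(a+\Delta_\delta)\subseteq Q^{k+1}(\Delta_j)$.

The coefficient of $\zeta^{s2^k}$ in $g_s(Q^k(a+\zeta h))$ is $g_s(Q^k(h))$. Cauchy's inequality and homogeneity give

$$\delta^{s2^k}M_k\le\max_{a+\Delta_\delta}|g_s\circ Q^k|\le j^{s2^{k+1}}M_{k+1}.$$

Iterating this inequality yields $M_k\ge\exp(-C2^k)$. □

Put $P=Q^d$, $D=2^d$ and $W=V\cap\mathbb R^d$. Note that $P(\mathbb R^d)\subseteq W$. We next invert $P$ along $W$ with polynomial control of the constants.

**LEMMA 6.** *Let $P\not\equiv0$. There is a polynomial $g$, not identically zero on $V$, with the following property. If $z\in W$, $\|z\|\le1$ and $0<\varepsilon\le|g(z)|$, then $\varepsilon\le\|z\|$ and there is a map*

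$$\sigma_z:\{(y,s)\in W\times\mathbb R^d:\ \|y-P(z)\|\le\varepsilon,\ \|s\|\le\varepsilon\}\to W$$

*such that $\sigma_z(P(z),0)=z$, $P(\sigma_z(y,s)+s)=y$, and*

$$\|\sigma_z(y,s)-\sigma_z(y',s')\|\le\varepsilon^{-1}(\|y-y'\|+\|s-s'\|). \tag{2.5}$$

*Proof.* The variety $V$ is defined over $\mathbb R$, and $P:V\to V$ is dominant. So there is a proper algebraic subset $Z\subset V$ outside which $z$ and $P(z)$ are smooth points of $V$ and $P'(z)$ is an isomorphism between their tangent spaces.

Let $z\in W\setminus Z$. Then $W$ is a manifold of dimension $\dim V$ near $z$ and near $P(z)$. Apply the implicit function theorem to the $W$-valued map $(v,s)\mapsto P(v+s)$ on $W\times\mathbb R^d$. It gives $\delta,\varepsilon_*\in(0,1]$ with the following property. For $(y,s)$ as in the statement, with $\varepsilon=\varepsilon_*$, the equation $P(v+s)=y$ has exactly one solution $v\in W$ with $\|v-z\|<\delta$, and this solution satisfies (2.5).

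This is a first-order property of $(z,\delta,\varepsilon_*)$. By the Tarski–Seidenberg theorem and semialgebraic choice [2, 4], we may take $\varepsilon_*$ to be a semialgebraic function on $W\setminus Z$. The graph of $1/\varepsilon_*$ has dimension at most $\dim V$, so it is not Zariski dense in $V\times\mathbb C$. Thus there is a relation

$$\sum_{i=0}^l g_i(z)\,\varepsilon_*(z)^{-i}=0\qquad(z\in W\setminus Z),$$

with polynomials $g_i$ and $g_l\not\equiv0$ on $V$. Multiplying by $\varepsilon_*^l$ gives $|g_l(z)|\le C\varepsilon_*(z)$ for $\|z\|\le1$.

Let $g$ be the product of $g_l$, a polynomial vanishing on $Z$ but not on all of $V$, a coordinate function not vanishing on all of $V$, and a small positive constant. Then $g(z)\ne0$ implies $z\notin Z$, and $|g(z)|\le\min\{\varepsilon_*(z),\|z\|\}$ for $\|z\|\le1$. Decreasing $\varepsilon$ preserves the stated properties of $\sigma_z$. □

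We can now prove the main result. The proof is a shadowing argument based, as is common in dynamics, on Brouwer's theorem.

**THEOREM 7.** *Assume (**C**) with $\mathcal X=\mathcal Y=\mathbb R^d$.*

(a) *If $Q^d\not\equiv0$, then $\rho=4$. More precisely, for every $r\in(0,r_0]$ there is $C$ such that $E_n(r)\ge\exp(-Cn^24^n)$ for $n\geq1$. If $\mathcal F$ is real-analytic, the order is typical.*

(b) *If $Q^d\equiv0$, then $\rho\ge\lambda_d^2$.*

*Proof.* Part (b) is Theorem 3. In (a), we have $\rho\ge4$ by (2.1). Induction on (2.1) also gives

$$N^k(x)=Q^k(x)+O(\|x\|^{2^k+1})\qquad\text{for each fixed }k. \tag{2.6}$$

*Step 1: an orbit of $P$.* Take $g$ from Lemma 6. Apply Lemmas 4 and 5 to $g\circ Q^k$ on a small polydisc that $Q$ maps into itself. We get a real point $h$ whose iterates $z_j=P^{j+1}(h)\in W$ satisfy

$$\|z_j\|\le\tfrac12,\qquad |g(z_j)|\ge\exp\left(-C_1(j+1)^2D^j\right)\qquad(j\ge0).$$

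Fix a large integer $n$. For $0\le j\le n$ put

$$\varepsilon_j=\exp\left(-C_1(n+1)^2D^j\right),\qquad \tau_j=\varepsilon_j^{5D}.$$

Then $\varepsilon_j\le|g(z_j)|$ and $\varepsilon_j\le\frac14$. Also $\varepsilon_{j+1}=\varepsilon_j^D\le\varepsilon_j^2$ and $\tau_{j+1}=\tau_j^D$. By (2.6), the continuous maps

$$R_j(x)=\tau_{j+1}^{-1}N^d(\tau_jx)-P(x)\qquad(0\le j<n)$$

satisfy, for $\|x\|\le1$ and $n$ large,

$$\|R_j(x)\|\le C_2\tau_j=C_2\varepsilon_{j+1}^5\le\varepsilon_{j+1}^4. \tag{2.7}$$

*Step 2: an orbit of $N^d$ that follows it.* Let $s=(s_1,\dots,s_n)$ with $\|s_j\|\le\varepsilon_j^4$, and put $s_0=0$. Using Lemma 6 with $\varepsilon=\varepsilon_j$, define

$$v_n=z_n,\qquad v_j=\sigma_{z_j}(v_{j+1},s_j)\quad(j=n-1,\dots,0).$$

These points are well defined and satisfy $\|v_j-z_j\|\le\varepsilon_j^2$. Indeed, the bound for $j+1$ gives $\|v_{j+1}-P(z_j)\|\le\varepsilon_j^4$, and then (2.5) gives $\|v_j-z_j\|\le2\varepsilon_j^3\le\varepsilon_j^2$.

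The points $u_j=v_j+s_j$ depend continuously on $s$, and $\|u_j\|\le1$. By (2.7), the map

$$s\mapsto\big(R_0(u_0),\dots,R_{n-1}(u_{n-1})\big)$$

sends the box $\{\|s_j\|\le\varepsilon_j^4,\ 1\le j\le n\}$ into itself. By Brouwer's theorem it has a fixed point. At that point,

$$N^d(\tau_ju_j)=\tau_{j+1}\big(P(u_j)+R_j(u_j)\big)=\tau_{j+1}(v_{j+1}+s_{j+1})=\tau_{j+1}u_{j+1}.$$

*Step 3: the lower bound.* Since $\|z_n\|\ge\varepsilon_n$, we obtain

$$\|N^{dn}(\tau_0u_0)\|=\tau_n\|z_n+s_n\|\ge\tfrac12\tau_n\varepsilon_n\ge\exp(-C_3n^22^{dn}).$$

For large $n$ the starting point $\tau_0u_0$ lies in $\overline U(0,r)$. The quantity $\sup_{\overline U(0,r)}\|N^k\|$ is nonincreasing in $k$, so it is at least $\exp(-C_4k^22^k)$ for all $k\ge1$. This proves the estimate for $E_n(r)$, and hence $\rho=4$.

Finally, let $\mathcal F$ be analytic. By (2.6), $Q^k$ is the lowest homogeneous part of $N^k$. Cauchy's inequality and Lemma 5, with $g$ a suitable coordinate, give $\max_{\Delta_r}\|N^k\|\ge\exp(-C2^k)$. Now apply (**T**). □

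## 3. THE ATTAINABLE ORDERS

Spectral radii arise as attraction rates of monomial maps; see [5]. The next lemma transfers this fact to Newton maps. We write $x=(\xi_1,\dots,\xi_d)$.

**LEMMA 8.** *Let $A=(a_{ij})$ be a $d\times d$ matrix of nonnegative integers whose row sums $p_i$ are at least $2$. Suppose that $Aw=\lambda w$ for a vector $w$ with positive entries. For the system*

$$\mathcal F_i(x)=\xi_i+\prod_j\xi_j^{a_{ij}}\qquad(1\le i\le d),$$

*the order at $0$ is $\lambda^2$, and it is typical.*

*Proof.* Considering the smallest $w_i$ shows that $\lambda\ge2$. Write $\mathcal F'(x)=I+H(x)$ and $G_i(x)=(p_i-1)\prod_j\xi_j^{a_{ij}}$. Euler's identity gives $N=(I+H)^{-1}G$.

Let $\Lambda_t=\operatorname{diag}(t^{w_i})$ for $t>0$. Then $G(\Lambda_th)=\Lambda_{t^\lambda}G(h)$ and $H(\Lambda_th)=\Lambda_{t^\lambda}H(h)\Lambda_t^{-1}$. Therefore

$$\Lambda_{t^\lambda}^{-1}N(\Lambda_th)=\big(I+H(h)\Lambda_{t^{\lambda-1}}\big)^{-1}G(h). \tag{3.1}$$

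The right side is bounded for $\|h\|\le1$ and small $t$. So $|x|_w=\max_i|\xi_i|^{1/w_i}$ satisfies $|N(x)|_w\le C|x|_w^\lambda$ near $0$. Hence $\rho\ge\lambda^2$.

By (3.1) and induction, $\Lambda_{t^{\lambda^k}}^{-1}N^k(\Lambda_th)\to G^k(h)$ locally uniformly as $t\to0$. Thus $(G^k)_1$ is the part of lowest weight in the Taylor series of $(N^k)_1$. It is a monomial with a positive integer coefficient and degree at most $\lambda^kw_1/\min_iw_i$. Cauchy's inequality gives $\max_{\Delta_r}\|N^k\|\ge r^{C\lambda^k}$ for small $r$, and (**T**) applies. □

**THEOREM 9.** (a) *For every $d\ge1$, the system*

$$\mathcal F(x)=(\xi_1+\xi_1\xi_2,\ \xi_2+\xi_1\xi_3,\ \dots,\ \xi_{d-1}+\xi_1\xi_d,\ \xi_d+\xi_1^3) \tag{3.2}$$

*has the typical order $\lambda_d^2$ at $0$. Thus $\lambda_d^2$ is the smallest order greater than four that occurs under (**C**) in $\mathbb R^d$.*

(b) *Every real number $\rho\ge4$ is the order of (TSNM) at a simple zero of a polynomial operator on $\ell^\infty$.*

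*Proof.* (a) We need $w>0$ with $w_1=1$, $\lambda w_i=1+w_{i+1}$ for $i<d$, and $\lambda w_d=3$. Solving backwards from $w_d=3/\lambda$ gives positive entries, and the condition $w_1=1$ becomes (1.4) with $m=d$. Apply Lemma 8 and Theorem 7.

(b) Let $\lambda=\sqrt\rho$ and $b_0=1$. For $k\geq1$ define

$$a_k=\max\{2,\lceil\lambda^k/b_{k-1}\rceil\},\qquad b_k=a_kb_{k-1}.$$

Since $b_k\le\max\{2b_{k-1},\lambda^k+b_{k-1}\}$, induction gives $\lambda^k\le b_k\le2\lambda^k$. Hence $2\le a_k\le2\lambda$. Take

$$\mathcal F(x)=(\xi_0,\ \xi_1+\xi_0^{a_1},\ \xi_2+\xi_1^{a_2},\dots).$$

The weights $w_k=b_k/\lambda^k\in[1,2]$ satisfy $\lambda w_k=a_kw_{k-1}$. Identity (3.1) holds with $G_0=0$ and $G_k=(a_k-1)\xi_{k-1}^{a_k}$. As before, it shows that the order is at least $\lambda^2$.

Conversely, $N_0=0$ and

$$N_k+a_k\xi_{k-1}^{a_k-1}N_{k-1}=(a_k-1)\xi_{k-1}^{a_k}.$$

By induction, the coordinates $0,\dots,k-1$ of $N^k(x)$ vanish, and coordinate $k$ has modulus at least $|\xi_0|^{b_k}$. So the order is at most $\lambda^2$. □

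For the plane we recall four facts. Let $f$ be a holomorphic germ of $(\mathbb C^2,0)$ with $f'(0)=0$ and Jacobian determinant $Jf\not\equiv0$. Put $\lambda=c_\infty(f)\ge2$.

**(F1)** [5, Theorems A and B]. The number $\lambda$ is an algebraic integer of degree at most two. Near $0$ there is a plurisubharmonic function $u$, bounded between two positive multiples of $\log\|\cdot\|$, such that $\lambda^{-k}u\circ f^k$ decreases to a plurisubharmonic function that is not identically $-\infty$.

**(F2)** [5, Theorem 4.2]. There is a valuation $\nu:\mathbb C[[\xi_1,\xi_2]]\to[0,\infty]$, with minimum $1$ on the maximal ideal $\mathfrak m$, such that $\nu(\psi\circ f)=\lambda\nu(\psi)$ for all $\psi$.

**(F3)** [5, §§1.3–1.7]. Either all finite values of $\nu$ are rational, or $\nu$ is quasimonomial with irrational skewness $t>1$. In the second case, let $\mu\ge1$ be the multiplicity of $\nu$. Then:

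- $\nu(\psi)\in\mathbb Q_{\ge0}+\mathbb Q_{\ge0}t$ for every $\psi\ne0$;
- some irreducible $\phi$ of multiplicity $\mu$ has $\nu(\phi)=\mu t$;
- the thinness of $\nu$ is $\mathcal A=\mu t+B$, with $B$ rational and $B\le2-\mu$.

These statements are read off from two formulas of [5], in which $\alpha$ is skewness and $m(\cdot)$ is multiplicity. The first is $\nu(\psi)=m(\psi)\,\alpha(\nu\wedge\nu_\psi)$ for irreducible $\psi$; the root and the branch points of the valuative tree have rational skewness. The second is $\mathcal A=2+\int m\,d\alpha$, where $\alpha$ runs from $1$ to $t$ and $m\le\mu$.

**(F4)** [6, Proposition 2.4]. In the second case of (F3), the Jacobian formula gives $(\lambda-1)\mathcal A=\nu(Jf)$.

**THEOREM 10.** *The finite orders of (TSNM) at simple zeros of real-analytic systems in $\mathbb R^2$ are exactly the numbers $\lambda^2$ such that*

(i) *$\lambda\ge2$ is the larger root of $\lambda^2=T\lambda+S$ for some integers $T\ge0$ and $S$, and*

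(ii) *$\lambda^2$ is not a prime number.*

*For every such system of finite order, the order is typical.*

*Proof. Necessity.* Integers $\lambda\ge2$ satisfy (i) and (ii). Extend $N$ holomorphically. If $N\equiv0$, then $\rho=\infty$.

Suppose that $N\not\equiv0$ but $JN\equiv0$. Take a complex line through $0$ on which $N$ is not constant. Its image is an irreducible curve germ $\{\psi=0\}$. Near a point where the restriction of $N$ to the line is immersive, $N$ has constant rank one. So $\psi\circ N$ vanishes near that point, and hence identically.

Let $\gamma$ be an injective parametrization of the curve. Then $N\circ\gamma=\gamma\circ\varphi$ for a holomorphic germ $\varphi$ with $\varphi(0)=\varphi'(0)=0$. If $\varphi\equiv0$, then $N^2\equiv0$ and $\rho=\infty$. Otherwise $\varphi$ vanishes to some order $q\ge2$. Writing $N(x)=\gamma(\zeta)$, we have $N^{k+1}(x)=\gamma(\varphi^k(\zeta))$, and $\zeta\ne0$ for almost every real $x$. Thus the order is $q^2$ and is typical.

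Now suppose that $JN\not\equiv0$, and let $\lambda=c_\infty(N)$. In (F1), monotonicity gives $\rho\ge\lambda^2$. A point of $\Delta_r$ at which the limit is finite gives the remaining hypothesis of (**T**). So $\rho=\lambda^2$, and the order is typical. If $\lambda$ is rational, it is an integer and we are done.

Let $\lambda$ be irrational, and choose a linear form $\psi$ with $\nu(\psi)=1$. Since $\nu(\psi\circ N)=\lambda$, the second case of (F3) holds. Applying (F2) to $\psi$ and $\phi$ gives

$$\lambda=a+bt,\qquad \lambda t=c+et,\qquad a,b,c,e\in\mathbb Q_{\ge0}.$$

Thus $\lambda$ is the spectral radius of the nonnegative matrix $\begin{pmatrix}a&b\\c&e\end{pmatrix}$, with positive eigenvector $(1,t)^T$. The characteristic polynomial is the minimal polynomial of $\lambda$, so it has integer coefficients by (F1). This proves (i), with $T=a+e$.

If $\lambda^2$ is an integer, then $T=0$. Hence $a=e=0$ and $\lambda^2=bc$. By (F4),

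$$\nu(JN)=(\lambda-1)(\mu t+B)=(\mu c-B)+(bB-\mu)\,t .$$

The coefficient of the irrational number $t$ is nonnegative by (F3). So $B>0$, and $B\le2-\mu$ forces $\mu=1$.

It follows that $(\psi,\phi)$ is a formal coordinate system, since $\nu(\psi)=1<t=\nu(\phi)$ excludes proportional linear parts. The monomials $\psi^i\phi^j$ have distinct values $i+jt$. Hence the value of a nonzero series is the value of one of its monomials.

Because $N'(0)=0$, both $\psi\circ N$ and $\phi\circ N$ lie in $\mathfrak m^2$. Their values are $bt$ and $c$, so $b$ and $c$ are integers that are at least $2$. Thus $\lambda^2=bc$ is composite, which proves (ii).

*Sufficiency.* We apply Lemma 8. If $\lambda$ is an integer, take $A=\lambda I$. If $\lambda$ is irrational and $T=0$, write $S=bc$ with $b,c\ge2$ and take $A=\begin{pmatrix}0&b\\c&0\end{pmatrix}$.

If $\lambda$ is irrational and $T\ge1$, put $a=\lceil T/2\rceil$, $e=\lfloor T/2\rfloor$ and $c=S+ae$, and take $A=\begin{pmatrix}a&1\\c&e\end{pmatrix}$. The discriminant $(a-e)^2+4c$ is positive and not a square, so $c\ge1$. For $T\ge2$ both row sums are at least $2$. The same holds for $T=1$, since then $c=\lambda^2-\lambda\ge2$. In each case $A$ has a positive eigenvector for $\lambda$. □

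**Remark 11.** 1) The orders below $9$ for analytic systems in the plane are exactly

$$4,\quad \tfrac{7+\sqrt{13}}2,\quad 3+2\sqrt2,\quad 6,\quad \tfrac{9+\sqrt{17}}2,\quad \tfrac{7+3\sqrt5}2,\quad 4+2\sqrt3,\quad \tfrac{11+\sqrt{21}}2,\quad 8 .$$

2) Equation (1.4) gives $\lambda_d^d(\lambda_d-2)=2\lambda_d-3$. So the width of the gap satisfies $\lambda_d^2-4\sim2^{2-d}$.

3) Lemma 2 uses only (2.1) and a bound on the bilinear form of $Q$. It therefore applies to every holomorphic germ $f$ of $(\mathbb C^d,0)$ with $f'(0)=0$ and quadratic part $Q$. If $Q^d\not\equiv0$, then $c(f^k)=2^k$ for all $k$. Otherwise $c(f^k)\ge q_k$, with $m=d$. Hence $c_\infty(f)\notin(2,\lambda_d)$, and this interval is optimal. Supermultiplicativity of $c(f^k)$ alone gives only the right endpoint $(2^d+1)^{1/d}$.

4) Assume (**C**) for $\mathcal F=\nabla f$ on $\mathbb R^d$, with $f''(x^\star)$ positive definite. If $f'''(x^\star)\ne0$, maximize $f'''(x^\star)(h,h,h)$ subject to $f''(x^\star)(h,h)=1$. The maximizer satisfies $Q(h)=\kappa h$ with $\kappa>0$, so $\rho=4$. If $f'''(x^\star)=0$, then $\rho\ge9$.

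5) For nonanalytic $\mathcal F$, the starting point constructed in Theorem 7(a) depends on the number of steps. The theorem excludes every uniform error bound of order greater than four. In that case we do not prove that a single sequence has R-order exactly four.

## 4. NUMERICAL EXAMPLES

Let $\mathcal X=\mathcal Y=\mathbb R^2$ and take (3.2), that is, $\mathcal F(x)=(\xi_1+\xi_1\xi_2,\ \xi_2+\xi_1^3)$. Then

$$N(x)=\frac{\big(\xi_1\xi_2-2\xi_1^4,\ \ \xi_1^3(2-\xi_2)\big)}{1+\xi_2-3\xi_1^3},\qquad Q(h)=(h_1h_2,\,0).$$

Since $Q\not\equiv0$, one Newton step is only quadratic in the worst case. But $Q^2\equiv0$, and Lemma 2 gives $\|x_{n+1}\|\le K_2\|y_n\|\,\|x_n\|^3$ near $0$. By Theorem 9, the order is $(7+\sqrt{13})/2=5.3027\ldots$. Table 1 shows the rounded errors for $x_0=(0.1,0.1)$.

| $n$ | $\Vert x_n\Vert$ | $\Vert y_n\Vert$ | $\log\Vert x_{n+1}\Vert/\log\Vert x_n\Vert$ |
|---|---|---|---|
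| 0 | $1.0\cdot10^{-1}$ | $8.9\cdot10^{-3}$ | 4.81 |
| 1 | $1.5\cdot10^{-5}$ | $2.2\cdot10^{-11}$ | 5.15 |
| 2 | $1.6\cdot10^{-25}$ | $3.4\cdot10^{-57}$ | 5.27 |
| 3 | $2.9\cdot10^{-131}$ | $2.3\cdot10^{-300}$ | 5.29 |

Table 1. (TSNM) for the extremal system in the plane.

Next let $\mathcal X=\mathcal Y=\mathbb R^3$, let $p\ge4$ be an integer, and take

$$\mathcal F(x)=(\xi_1+\xi_2\xi_3,\ \ \xi_2+\xi_1^2,\ \ \xi_3+\xi_1^{p-2}).$$

Lemma 8 applies with $\lambda=\sqrt p$ and $w=(\sqrt p,\,2,\,p-2)$, so the order is exactly $p$. Thus every prime order $p\ge5$, which Theorem 10 excludes for analytic systems of two equations, occurs for three.
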